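\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{One Bit of a Second Modality Makes Every Circuit Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

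\begin{document}

\maketitle

\begin{abstract}
Under standard cryptographic assumptions, polynomial-size circuits cannot be learned efficiently from input--output pairs. They can be learned if each training example comes with a chain of thought as long as the computation, and it has been asked how far such supervision can be shortened before learning becomes intractable. We answer this question for general polynomial-time learners. One efficiently computable bit per example, seen only in training, makes all polynomial-size circuits PAC learnable under every input distribution. One symbol from an alphabet of size three makes them agnostically learnable, with error $\OPT+\epsilon$ in fully polynomial time, where $\OPT$ is the fraction of corrupted examples. For statistical query learners both alphabet sizes are optimal, unconditionally. As in Lu's theory of multimodal learning, the extra symbol is a second modality that exposes the parameter of the target. We learn that parameter first and use the labels afterwards.
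\end{abstract}

\section{Introduction}

How much must a teacher say? The ancient world left two answers. In Plato's \emph{Meno}, Socrates brings a boy to the doubling of the square by walking him through every intermediate step. Confucius expected more of a student:

\begin{quote}
\emph{``When I have presented one corner of a subject to any one, and he cannot from it learn the other three, I do not repeat my lesson.'' -- Analects, VII (tr.\ Legge)}
\end{quote}

The theory of efficient learning has mostly followed Socrates. If one-way functions exist, polynomial-size circuits are not learnable in polynomial time from labeled examples \cite{valiant,ggm,hill}. If each training example also displays the intermediate steps of the computation, they are \cite{rivest,wies,malach,joshi}. This is the usual theoretical account of why chain-of-thought data is valuable. The supervision is expensive, since its length grows with the computation.

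Malach \cite{malach} named this resource \emph{length complexity} and raised the problem of how it trades against the computational cost of learning. For parities he exhibited a family of learners whose cost rises as the chain gets shorter. We study the form of the problem in which neither the content of the supervision nor the learner is restricted, except that both must be efficient.

\begin{quote}
How many bits must accompany each training example so that all polynomial-size circuits are learnable in polynomial time, under every input distribution?
\end{quote}

Our starting point is an example of Lu \cite{lu23}, in which the input is $x$, the label is $z=\sin(1/(\theta x))$, and training data include a second modality $y=\theta x$. The map from $x$ to $z$ is hard to learn, but the pair $(x,y)$ gives away $\theta$. One can therefore learn the \emph{connection} from $x$ to $y$ first, without labels, and little remains to be learned afterwards. What matters in this argument is that $y$ identifies the parameter. Nothing forces $y$ to grow with the computation of $z$.

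That example uses a real number of unlimited precision. A single bit is much more fragile, because the input distribution may depend on the target and can, for instance, make the bit constant. We show that a single bit is nevertheless enough. Consider any efficiently computable class on $\{0,1\}^n$ whose members have $s$-bit descriptions.

\begin{enumerate}
\item With one extra bit per example, the class is learnable in polynomial time from $O((ns+\log(1/\delta))/\epsilon)$ examples, under every distribution (Theorem \ref{thm real}).
\item With one extra ternary symbol, it is learnable to error $\OPT+\epsilon$ in polynomial time, where $\OPT$ is the fraction of examples whose symbol or label is wrong. With one bit, any constant factor above $1$ in front of $\OPT$ is achievable. These learners use only statistical queries (Theorem \ref{thm agn}).
\item With one bit, however it is designed, no statistical query learner achieves $\OPT+\epsilon$ with polynomial resources, even for parities (Theorem \ref{thm low}).
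\end{enumerate}

Section \ref{sec set} defines the model and explains why the obvious encodings fail. Section \ref{sec real} treats clean data and section \ref{sec agn} treats corrupted data. Section \ref{sec lim} lists what remains open. Proofs of the three theorems are in the appendix.

\subsection{Related Works}

\textbf{Intermediate Supervision}: Rivest and Sloan \cite{rivest} showed how to learn circuits from a teacher who presents one subconcept at a time. Wies, Levine and Shashua \cite{wies}, Malach \cite{malach}, and Joshi et al.\ \cite{joshi} proved universality results for sequence models trained on chains of thought. In these results the supervision has length at least proportional to the size or running time of the target. Computational traces, including succinct ones, have also been studied for language identification in the limit \cite{peng,charikar}, where the running time of the learner is not the issue.

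\textbf{Multimodal Learning and Privileged Information}: information available only in training was introduced by Vapnik and Vashist \cite{vapnik}. Lu \cite{lu23} proved a statistical advantage for learning the connection and the predictor separately, and we borrow both this decomposition and the term connection. He later gave a computational separation based on intersections of two halfspaces, noting that it applies to a narrow family of instances \cite{lu24}. Karchmer \cite{karchmer} gave an average-case separation, and showed that separations in his model imply key agreement. In that model the extra modality does not depend on the labeling function, whereas here it does. These works construct particular tasks on which a second modality helps. We start from an arbitrary task and minimize the size of the second modality.

\textbf{Codes Inside Labels}: the idea that data can spell out the target is old. Bartlett, Long and Williamson \cite{blw} observed that one real label can identify a function. Decatur, Goldreich and Ron \cite{dgr} and Servedio \cite{servedio} built Boolean classes in which labels carry an encoding of a secret key. There the class is designed together with the code, while our class and its domain are given. The literature on teaching discusses such coding at length, often in order to exclude it \cite{goldman,angluin}. We allow it, but our teacher has no control over which inputs are shown.

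\textbf{List Decoding}: our connections are codes of length $2^n$ that can be list decoded from \emph{any} sufficiently large polynomial number of positions, in polynomial time. Guruswami \cite{guruswami} showed that when a fraction $\eta$ of the positions of a binary code survives, random codes achieve list size $O(\log(1/\eta))$, while linear codes need lists of order $1/\eta$; see \cite{bdt} for explicit constructions. For us $\eta$ is exponentially small, and the difficulty is to decode in time polynomial in $\log(1/\eta)$. Our first construction uses the known principle of restricting messages to a subspace-evasive set \cite{pudlak,gw,dvir}. The second combines the Nisan--Wigderson design \cite{nw}, sandwiching polynomials for halfspaces \cite{dgjsv}, and Sudan's decoder \cite{sudan}. The way it uses sandwiching polynomials under an arbitrary distribution is close in spirit to testable learning \cite{rv,gkk}.

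\section{Setting}\label{sec set}

An example is a triple $(x,y,z)$. The input $x$ lies in $\cX=\{0,1\}^n$, the second modality $y$ lies in an alphabet $\cY$ of size $q$, and the label $z$ lies in $\{\pm1\}$. The class to be learned is $\cF=\{f_w:\cX\to\{\pm1\}\}$, indexed by $w\in\{0,1\}^s$. We make one assumption on it.

\begin{assumption}\label{as eval}
The value $f_w(x)$ can be computed from $(w,x)$ in time $\mathrm{poly}(n,s)$.
\end{assumption}

Circuits with $r\ge n$ gates satisfy the assumption with $s=O(r\log r)$. So do neural networks with weights of polynomial precision, and programs with a fixed polynomial time bound.

\begin{definition}[Connection]
A connection with $q$ symbols is a family $\cG=\{g_w:\cX\to\cY\}$ indexed by the same parameters as $\cF$. It is \emph{efficient} if it is specified by a public string of length $\mathrm{poly}(n,s)$, called the seed, and $g_w(x)$ can be computed from the seed, $w$ and $x$ in polynomial time.
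\end{definition}

The learner knows the seed and receives independent triples from a distribution $\mu$. It outputs a hypothesis $h:\cX\to\{\pm1\}$, evaluable in polynomial time, which does not see $y$. We write
$$
\err(h)=\Prob_\mu[h(x)\ne z],\qquad \OPT=\min_{w}\ \Prob_\mu\big[(y,z)\ne(g_w(x),f_w(x))\big].
$$
The distribution is \emph{realizable} if $\OPT=0$. An \emph{agnostic} learner achieves $\err(h)\le\OPT+\epsilon$ for every $\mu$. The benchmark has to count errors in $y$, since otherwise replacing $y$ by a constant would restore the unimodal problem.

The order of quantifiers is important. We draw the seed once at random, and call it \emph{good} if it has a certain property that does not involve $\cF$ or $\mu$. All but a $2^{-n}$ fraction of seeds will be good. Our guarantees hold for each good seed and all distributions simultaneously. In particular $\mu$ may be chosen with unlimited computation by someone who knows the seed and the target.

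\begin{definition}[Statistical queries \cite{kearns}]
A statistical query (SQ) learner accesses $\mu$ only by submitting functions $\psi:\cX\times\cY\times\{\pm1\}\to[-1,1]$. Each is answered by an arbitrary number within a tolerance $\tau$ of $\E_\mu\psi$.
\end{definition}

Answering each query by an average over fresh examples turns a polynomial-time SQ learner with inverse polynomial tolerance into an ordinary polynomial-time learner.

\subsection{A Motivating Example}

Lu's connection $y=\theta x$ has a direct analogue over a finite field. View $x$ as an element of $\FF_{2^n}$, view $w$ as a polynomial over this field, and let $y$ be its value at $x$. Any $\lceil s/n\rceil$ distinct inputs determine $w$ by interpolation. If the distribution rarely produces that many distinct inputs, a lookup table is accurate. So $n$ bits per example suffice.

To get down to one bit, it is natural to attach a vector $u(x)\in\FF_2^s$ to each input and set $y=\langle w,u(x)\rangle$. For random $u$ this works under the uniform distribution, when $2^n$ is large compared with $s$. It does not identify $w$ under every distribution. Let $n$ be even and take any subspace $V\subset\FF_2^s$ of dimension $n/2$. By the pigeonhole principle, there are $2^{n/2}$ inputs for which $u(x)$ defines the same linear functional on $V$. Adding an element of its kernel to $w$ does not change $y$ on any of these inputs. There are then too many inputs to memorize and at least $2^{n/2-1}$ parameters to try.

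The example suggests that we should give up on identifying $w$ from $y$ alone, and ask for two weaker properties:

\begin{quote}
\textbf{Short lists:} any large enough set of pairs $(x,y)$ with distinct inputs leaves only polynomially many candidates for $w$.

\textbf{Fast decoding:} these candidates can be found in polynomial time.
\end{quote}

The labels can then choose among the candidates.

\section{The Case of Realizable Data}\label{sec real}

We keep the inner product but replace $w$ by a list of its powers. Identify $\{0,1\}^s$ with the field $\KK=\FF_{2^s}$ through a basis over $\FF_2$. Put $d=2ns$, so that $\KK^{2n}$ is identified with $\FF_2^d$. The connection is
\begin{equation}\label{eq lin}
g_w(x)=\big\langle (w,w^2,\dots,w^{2n}),\,u(x)\big\rangle\in\FF_2,
\end{equation}
where the inner product is that of $\FF_2^d$, and the seed describes a $3d$-wise independent function $u:\cX\to\FF_2^d$.

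\begin{theorem}\label{thm real}
The one-bit connection \eqref{eq lin} is efficient. For all but a $2^{-n}$ fraction of seeds, the following hold for every class satisfying Assumption \ref{as eval}.
\begin{enumerate}
\item For every realizable $\mu$, a polynomial-time learner given $O\big((ns+\log(1/\delta))/\epsilon\big)$ examples outputs $h$ with $\err(h)\le\epsilon$, with probability at least $1-\delta$.
\item If moreover no input has probability above $1/(12ns)$, it suffices to have $O(ns+\log(1/\delta))$ unlabeled pairs $(x,y)$ and $O(\log(2n/\delta)/\epsilon)$ labeled pairs $(x,z)$.
\item On any realizable sequence, where $(y,z)$ is revealed after each prediction of $z$, a polynomial-time online learner makes at most $6ns+\log_2(2n)$ mistakes.
\end{enumerate}
\end{theorem}

The decoder does linear algebra over two fields. Over $\FF_2$, any $6ns$ distinct inputs confine $(w,\dots,w^{2n})$ to an affine space of dimension less than $2n$. This space may have exponentially many points. Over $\KK$, however, it is contained in an affine hyperplane of $\KK^{2n}$. The equation of that hyperplane is a polynomial equation of degree at most $2n$ for $w$, and we compute its roots.

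\begin{remark}
The second statement is a computational version of the semi-supervised principle in \cite{lu23}. The connection is learned from unlabeled multimodal data, and the number of labels does not depend on the size of the circuit. In all three statements the learner reads at most $6ns$ bits of the second modality in total.
\end{remark}

\subsection{Necessity of the Bit and of the Examples}

An alphabet of size one carries no information. In that case circuits are not efficiently learnable, even with polynomial advice, if there are one-way functions secure against polynomial-size circuits \cite{valiant,ggm,hill}. For SQ learners parities are already hard, with no assumption \cite{kearns,bfjkmr}. So the alphabet in Theorem \ref{thm real} is the smallest possible.

The mistake bound is within a factor $O(n)$ of what any one-bit connection allows, for classes of VC dimension $v=\Omega(s)$, even without a limit on time. To see this, fix $v$ shattered inputs and one parameter for each of their $2^v$ labelings. While at least $2^{0.82v}$ of these parameters are consistent with the past, subadditivity of entropy gives an input whose label has entropy at least $0.82$ bits under a uniformly chosen consistent parameter. Each label of that input is then shared by more than a quarter of them. An adversary presents the input, contradicts the prediction, and reveals the more common value of $y$ among the parameters that remain. At least an eighth of the parameters survive, so a deterministic learner makes at least $0.06v$ mistakes.

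\section{The Role of a Third Symbol}\label{sec agn}

Gaussian elimination can be misled by a single wrong bit, and with random errors the decoding of \eqref{eq lin} resembles learning parity with noise. One might suspect that short supervision is necessarily brittle. A different connection shows that it is not.

Let $Q$ be a sufficiently large power of two, polynomial in $n$ and $s$. The seed now assigns to each input a table of signs $u(x)\in\{\pm1\}^{\FF_Q\times\FF_Q}$. Let $p_w(X)=\sum_{j=1}^s w_jX^{j-1}$, a polynomial over $\FF_Q$. We add the signs along its graph and quantize the sum:
\begin{equation}\label{eq maj}
g_w(x)=\Big\lceil q\,\Phi_Q\Big(\sum_{a\in\FF_Q}u(x)_{a,p_w(a)}\Big)\Big\rceil\in\{1,\dots,q\}.
\end{equation}
Here $\Phi_Q(t)$ is the probability that a sum of $Q$ independent uniform signs is at most $t$. For $q=2$ the symbol is a majority vote. For $q=3$ it says whether the sum is low, middling or high.

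\begin{theorem}\label{thm agn}
Fix $q\in\{2,3\}$ and a rational $\gamma\in(0,1/6]$. There is an efficient connection of the form \eqref{eq maj} such that, for all but a $2^{-n}$ fraction of seeds, every class satisfying Assumption \ref{as eval} has an SQ learner with the following guarantees. Its running time and inverse tolerance are $\mathrm{poly}(n,s,1/\epsilon)$, and for every distribution $\mu$ its output satisfies
\begin{enumerate}
\item $\err(h)\le\OPT+\epsilon$, if $q=3$;
\item $\err(h)\le\OPT/(1-2\gamma)+\epsilon$, if $q=2$;
\item $\err(h)\le\err(f_w)+\epsilon$ for every $w$ such that $\Prob_\mu[y=g_w(x)\mid x]\ge 1/q+\gamma$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
The third statement says that noise in the second modality need not be paid for at all. A bit that is correct with probability $0.51$ at each input is enough to match the error of the target circuit, whatever the noise in the labels.
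\end{remark}

The decoder rests on two observations. First, a majority of $Q$ signs cannot be predicted, or even biased, without disturbing some low-degree moments of the signs and the prediction. Since no sign has much influence, the disturbance must be spread along the graph of $p_w$. Second, there are only $2^n$ inputs to choose from. A distribution without heavy atoms can therefore disturb all the moments of degree at most $k$ by a total of only $O((2n)^{k/2})$ in Euclidean norm, however large $Q$ is. For large $Q$ the graph of $p_w$ stands out among the disturbed cells of the table, and a Reed--Solomon list decoder finds it.

This recovers every $w$ whose agreement with $y$ exceeds $1/q$ by a constant. When decoding fails we fall back on a constant prediction, whose error is at most $1/2$. With three symbols, a parameter that we miss is wrong about $y$ at least half of the time, so the fallback loses nothing. With two symbols there is a small window in which it does lose. The next theorem shows that no other design closes this window.

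\begin{theorem}\label{thm low}
Let $\cF$ be the class of parities on $\{0,1\}^n$. For every constant $c\ge1$, all sufficiently large $n$, and every connection with two symbols, efficient or not, there is no SQ learner with the following property: for every $\epsilon\in(0,1/4]$ and every $\mu$, it asks at most $(n/\epsilon)^c$ queries of tolerance $(\epsilon/n)^c$ and achieves $\err(h)\le\OPT+\epsilon$ with probability at least $2/3$.
\end{theorem}

The proof is a dilemma. If no fixed function of $(x,z)$ correlates with the bit for many targets, statistical queries cannot read the bit. If one does, an adversary can use it to forge a bit that is slightly better than chance and tells the learner nothing new. The theorem also rules out a $\mathrm{poly}(1/\gamma)$ dependence in the second statement of Theorem \ref{thm agn}, for any one connection that serves all $\gamma$.

The smallest alphabet that makes all polynomial-size circuits learnable is thus as follows.

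\begin{center}
\begin{tabular}{lcc}
\toprule
 & Polynomial-time SQ learners & All polynomial-time learners\\
 & (unconditional) & (assuming one-way functions)\\
\midrule
Realizable & $2$ & $2$\\
Agnostic & $3$ & $2$ or $3$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Comparison with Chain of Thought}

A chain of thought splits a hard function into easy ones, and every step is learned from the tokens that precede it. The length of the chain is therefore tied to the cost of computing the target by easy steps. Our connections never evaluate the target. Each example reveals a little about its description, and the learner runs the computation itself once the description is known.

For general efficient learners there is consequently no trade-off between the length of supervision and polynomial-time learnability beyond the first symbol. This remains so for SQ learners and in the presence of corruptions. A lower bound on length complexity that grows with the target must restrict either the predictor, as is done in \cite{malach}, or what the supervision is allowed to say.

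\section{Limitations and Future Directions}\label{sec lim}

Our results determine how short supervision can be. They leave the following questions open.

\textbf{Natural modalities}: our second modality is a code, written by a teacher who knows a description of the target. We do not claim that naturally occurring modalities or human explanations have this form. We also do not determine the length complexity of restricted predictors, such as linear next-token predictors.

\textbf{Beyond statistical queries}: we have not decided whether some polynomial-time algorithm outside the SQ model achieves $\OPT+\epsilon$ with two symbols. This is the one undetermined entry of the table.

\textbf{Removing the seed}: a random seed is good with overwhelming probability, but we do not know how to find one deterministically. For $s=n$, a good seed in \eqref{eq lin} defines a $2^n\times2^n$ binary matrix with no constant $(2n+1)\times6n^2$ submatrix. A deterministic construction would thus give explicit Ramsey graphs with polylogarithmic homogeneous sets, which were first obtained by Li \cite{li} with much heavier tools.

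\textbf{Sample size}: the robust learner is polynomial, but its exponent is large. It would be good to match the sample size of Theorem \ref{thm real} in the presence of noise, and to remove the factor $n$ from that theorem.

\section{Conclusion}

We asked how much training-time supervision is needed to remove the computational hardness of learning. One bit per example suffices for every efficiently computable class and every input distribution. One ternary symbol suffices when the data are arbitrarily corrupted, and statistical query learners need that third symbol. Both algorithms learn the connection between the modalities first, and then use the labels to choose from a short list.

\begin{thebibliography}{99}
\small

\bibitem{angluin} D. Angluin and M. Kri\c{k}is. Learning from different teachers. \emph{Machine Learning}, 2003.

\bibitem{blw} P. Bartlett, P. Long, and R. Williamson. Fat-shattering and the learnability of real-valued functions. \emph{JCSS}, 1996.

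\bibitem{bdt} A. Ben-Aroya, D. Doron, and A. Ta-Shma. Near-optimal erasure list-decodable codes. In \emph{CCC}, 2020.

\bibitem{berlekamp} E. Berlekamp. Factoring polynomials over large finite fields. \emph{Mathematics of Computation}, 1970.

\bibitem{bfjkmr} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{charikar} M. Charikar, J. Kleinberg, and C. Pabbaraju. Language identification with succinct machine-independent traces. 2026.

\bibitem{dgr} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. \emph{SIAM J. Computing}, 1999.

\bibitem{dgjsv} I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. \emph{SIAM J. Computing}, 2010.

\bibitem{dvir} Z. Dvir and S. Lovett. Subspace evasive sets. In \emph{STOC}, 2012.

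\bibitem{goldman} S. Goldman and D. Mathias. Teaching a smarter learner. \emph{JCSS}, 1996.

\bibitem{ggm} O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. \emph{JACM}, 1986.

\bibitem{gkk} A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.

\bibitem{guruswami} V. Guruswami. List decoding from erasures: bounds and code constructions. \emph{IEEE Trans. Information Theory}, 2003.

\bibitem{gw} V. Guruswami and C. Wang. Linear-algebraic list decoding for variants of Reed--Solomon codes. \emph{IEEE Trans. Information Theory}, 2013.

\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Computing}, 1999.

\bibitem{joshi} N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. In \emph{COLT}, 2025.

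\bibitem{karchmer} A. Karchmer. On stronger computational separations between multimodal and unimodal machine learning. In \emph{ICML}, 2024. arXiv:2404.02254.

\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 1998.

\bibitem{li} X. Li. Two source extractors for asymptotically optimal entropy, and (many) more. In \emph{FOCS}, 2023.

\bibitem{lu23} Z. Lu. A theory of multimodal learning. In \emph{NeurIPS}, 2023.

\bibitem{lu24} Z. Lu. On the computational benefit of multimodal learning. In \emph{ALT}, 2024. arXiv:2309.13782.

\bibitem{malach} E. Malach. Auto-regressive next-token predictors are universal learners. In \emph{ICML}, 2024.

\bibitem{nw} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{JCSS}, 1994.

\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{peng} B. Peng, A. Saberi, and G. Velegkas. Language identification in the limit with computational trace. In \emph{ICLR}, 2026.

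\bibitem{pudlak} P. Pudl\'ak and V. R\"odl. Pseudorandom sets and explicit constructions of Ramsey graphs. \emph{Quaderni di Matematica}, 2004.

\bibitem{roth} R. Roth and G. Ruckenstein. Efficient decoding of Reed--Solomon codes beyond half the minimum distance. \emph{IEEE Trans. Information Theory}, 2000.

\bibitem{rivest} R. Rivest and R. Sloan. A formal model of hierarchical concept learning. \emph{Information and Computation}, 1994.

\bibitem{rv} R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.

\bibitem{servedio} R. Servedio. Computational sample complexity and attribute-efficient learning. \emph{JCSS}, 2000.

\bibitem{shoup} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation}, 1990.

\bibitem{sudan} M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. \emph{J. Complexity}, 1997.

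\bibitem{valiant} L. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 1984.

\bibitem{vapnik} V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. \emph{Neural Networks}, 2009.

\bibitem{wies} N. Wies, Y. Levine, and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. In \emph{ICLR}, 2023.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm real}}

Both constructions use the standard $t$-wise independent function from $\{0,1\}^n$ to $d\ge n$ bits. Pad $x$ with zeros to an element of $\FF_{2^d}$, and evaluate at it a uniformly random polynomial of degree less than $t$. The seed is the list of coefficients, and the values at any $t$ distinct inputs are independent and uniform. Fields of characteristic two can be constructed in deterministic polynomial time \cite{shoup}. In particular \eqref{eq lin} is efficient.

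In this section $d=2ns$ and $m=3d=6ns$. Call the seed good if, for every set $S$ of $m$ distinct inputs, the space
$$
S^\perp=\{v\in\FF_2^d:\ \langle v,u(x)\rangle=0\text{ for all }x\in S\}
$$
has dimension less than $2n$.

\begin{lemma}
The seed is good with probability at least $1-2^{-nd}$.
\end{lemma}

\begin{proof}
Fix $S$ and $2n$ linearly independent vectors. A uniform vector is orthogonal to all of them with probability $2^{-2n}$. By $m$-wise independence, they all lie in $S^\perp$ with probability $2^{-2nm}$. There are at most $2^{nm}$ sets and $2^{2nd}$ tuples of vectors. The failure probability is therefore at most $2^{2nd-nm}=2^{-nd}$.
\end{proof}

\begin{lemma}\label{lem erasure}
Let the seed be good. Given the values of $g_w$ at any $m$ distinct inputs, one can compute in polynomial time a list of at most $2n$ parameters that contains $w$.
\end{lemma}

\begin{proof}
Solve the system $\langle v,u(x)\rangle=g_w(x)$, $x\in S$, over $\FF_2$. Its solution set is
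$$
v^{(0)}+\mathrm{span}_{\FF_2}\{v^{(1)},\dots,v^{(t)}\},\qquad t<2n,
$$
and it contains $(w,\dots,w^{2n})$. Now read each $v^{(i)}$ as a vector in $\KK^{2n}$. Since $t<2n$, Gaussian elimination over $\KK$ finds a nonzero $\lambda\in\KK^{2n}$ with $\sum_j\lambda_jv^{(i)}_j=0$ for $i=1,\dots,t$. The additive map $v\mapsto\sum_j\lambda_jv_j$ is then constant on the solution set. Hence $w$ is a root of
$$
\sum_{j=1}^{2n}\lambda_jX^j-\sum_{j=1}^{2n}\lambda_jv_j^{(0)}.
$$
This polynomial is nonzero because $\lambda\ne0$, so it has at most $2n$ roots. In characteristic two they can be found in deterministic time $\mathrm{poly}(n,s)$ \cite{berlekamp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm real}]
For the first statement, draw $M_1=\lceil(2m+8\ln(2/\delta))/\epsilon\rceil$ examples. If they contain fewer than $m$ distinct inputs, output the table of observed labels, with the value $1$ elsewhere. Otherwise apply Lemma \ref{lem erasure}, draw $M_2=\lceil\ln(4n/\delta)/\epsilon\rceil$ fresh examples, and output a listed hypothesis consistent with their labels. One exists because the target is listed.

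In the second case, the probability that some listed hypothesis with error above $\epsilon$ is consistent is at most $2ne^{-\epsilon M_2}\le\delta/2$.

The first case fails only if the unseen inputs have mass above $\epsilon$ at the end. Let $\xi_i=1$ if the $i$-th input is new or the unseen mass just before it is at most $\epsilon$, and let $\xi_i=0$ otherwise. Given the past, $\xi_i=1$ with probability at least $\epsilon$. So $\sum_i\xi_i$ stochastically dominates a binomial variable with parameters $M_1$ and $\epsilon$. The unseen mass never increases, so on the failure event $\sum_i\xi_i$ equals the number of distinct inputs, which is less than $m\le\epsilon M_1/2$. By the Chernoff bound this has probability at most $e^{-\epsilon M_1/8}\le\delta/2$.

For the second statement, every input has mass at most $1/(2m)$. Until $m$ distinct inputs have appeared, each draw is new with probability at least $1/2$. By the same Chernoff bound, $\lceil 4m+16\ln(2/\delta)\rceil$ pairs $(x,y)$ contain $m$ distinct inputs except with probability $\delta/2$. Lemma \ref{lem erasure} uses no labels, so only the $M_2$ later examples need them.

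For the third statement, predict from the table of observed labels until $m$ distinct inputs have appeared. This costs at most $m$ mistakes. Then compute the list, and predict by a majority of the listed hypotheses that are still consistent. Each further mistake removes at least half of them, so there are at most $\log_2(2n)$ further mistakes.
\end{proof}

\section{Proof of Theorem \ref{thm agn}}

For a function $P$ on a Boolean cube, $\E P$ and $\|P\|_r$ refer to the uniform distribution. We write $P=\sum_J\widehat P(J)\chi_J$, where $\chi_J$ is the product of the coordinates in $J$. We use two published results.

\begin{theorem}[Hypercontractivity, {\cite[Chapter 9]{odonnell}}]\label{thm hyper}
If $P$ has degree at most $k$ and $r\ge2$, then $\|P\|_r\le(r-1)^{k/2}\|P\|_2$.
\end{theorem}

\begin{theorem}[Sandwiching polynomials, \cite{dgjsv}]\label{thm sandwich}
For each $\eta\in(0,1/2)$ there is $k=O(\eta^{-2}\log^2(1/\eta))$ with the following property. For the indicator $\theta$ of any halfspace of a Boolean cube of any dimension, there are polynomials $P^-\le\theta\le P^+$ of degree at most $k$ with $\E(P^+-\theta)\le\eta$ and $\E(\theta-P^-)\le\eta$.
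\end{theorem}

\paragraph{Parameters.} Let $k\ge2$ be an even integer for which Theorem \ref{thm sandwich} holds with $\eta=\gamma/8$. Put
$$
\rho=\frac{\gamma}{84k(18n)^{k/2}},
$$
and let $Q$ be the least power of two with $Q\ge256s/\rho^6$. Let $\cI$ be the family of nonempty subsets of $\FF_Q\times\FF_Q$ of size at most $k$. Put
$$
N=|\cI|\le Q^{2k},\qquad m=4N^2.
$$
The seed describes a $4N$-wise independent function $u:\cX\to\{\pm1\}^{\FF_Q\times\FF_Q}$. All these quantities are polynomial in $n$ and $s$ for fixed $\gamma$, so \eqref{eq maj} is efficient.

For $b\in\mathbb{R}^{\cI}$ write $P_b=\sum_{I\in\cI}b_I\chi_I$. Call the seed good if
\begin{equation}\label{eq good}
\E_{x\sim\pi}|P_b(u(x))|\le6(2n)^{k/2}\,\|b\|
\end{equation}
for every $b$ and every distribution $\pi$ on $\cX$ that gives each input mass at most $1/m$. Here and below $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}
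The seed is good with probability at least $1-2^{-nN}$.
\end{lemma}

\begin{proof}
Fix a unit vector $b$, so that $\|P_b\|_2=1$. Call $x$ exceptional for $b$ if $|P_b(u(x))|>2(2n)^{k/2}$. Theorem \ref{thm hyper} with $r=2n$ and Markov's inequality show that a given $x$ is exceptional with probability at most $2^{-2n}$. By $4N$-wise independence, the probability that at least $4N$ inputs are exceptional is at most
$$
(2^n)^{4N}(2^{-2n})^{4N}=2^{-4nN}.
$$
Take a $1/2$-net of the unit sphere of $\mathbb{R}^{\cI}$ with at most $5^N$ points. Except with probability $5^N2^{-4nN}\le2^{-nN}$, each net point has fewer than $4N$ exceptional inputs.

Assume this holds, and let $\pi$ give each input mass at most $1/m$. Since $|P_b|\le\sqrt N$ everywhere, each net point satisfies
$$
\E_{x\sim\pi}|P_b(u(x))|\le2(2n)^{k/2}+\frac{4N\sqrt N}{m}\le3(2n)^{k/2}.
$$
The left side is a seminorm of $b$. Its maximum over the sphere is therefore at most twice its maximum over the net, which gives \eqref{eq good}.
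\end{proof}

Next we bound the indicator of each symbol from above by a polynomial in which every variable has small influence. For $v\in\{\pm1\}^{\FF_Q}$ let $\phi(v)=\lceil q\,\Phi_Q(\sum_av_a)\rceil$.

\begin{lemma}\label{lem upper}
For each $\sigma\in\{1,\dots,q\}$ there is a polynomial $U_\sigma\ge\one[\phi=\sigma]$ on $\{\pm1\}^{\FF_Q}$, of degree at most $k$, such that
$$
\E U_\sigma\le\frac1q+\frac\gamma2,\qquad\|U_\sigma\|_2\le3^k,\qquad\sum_{J\ni a}\widehat U_\sigma(J)^2\le\frac{k9^k}{Q}\quad\text{for every }a\in\FF_Q.
$$
\end{lemma}

\begin{proof}
A sum of $Q$ uniform signs takes each value with probability at most $Q^{-1/2}\le\gamma/4$. Hence $\Prob[\phi=\sigma]\le1/q+\gamma/4$. We have $\one[\phi=\sigma]=\one[\phi\ge\sigma]-\one[\phi\ge\sigma+1]$, and both terms are halfspace indicators, possibly constant. Take the upper sandwiching polynomial of the first minus the lower one of the second. This dominates $\one[\phi=\sigma]$ and has mean at most $1/q+\gamma/4+2\gamma/8$. Let $U_\sigma$ be its average over all permutations of the coordinates. As $\phi$ is symmetric, both properties are preserved.

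Since $U_\sigma\ge0$, we have $\|U_\sigma\|_1=\E U_\sigma\le1$. H\"older's inequality and Theorem \ref{thm hyper} give
$$
\|U_\sigma\|_2\le\|U_\sigma\|_1^{1/3}\|U_\sigma\|_4^{2/3}\le3^{k/3}\|U_\sigma\|_2^{2/3},
$$
so $\|U_\sigma\|_2\le3^k$. Finally, the $Q$ sums $\sum_{J\ni a}\widehat U_\sigma(J)^2$ are equal by symmetry, and their total is at most $k\|U_\sigma\|_2^2$.
\end{proof}

The next lemma is Sudan's algorithm \cite{sudan} applied after thresholding. We include the argument to make the constants checkable.

\begin{lemma}\label{lem sudan}
Let $c\in\mathbb{R}^{\FF_Q\times\FF_Q}$ be nonnegative and nonzero. From the squares of its entries one can compute in polynomial time a list of at most $Q$ parameters, containing every $w$ with
\begin{equation}\label{eq soft}
\sum_{a\in\FF_Q}c_{a,p_w(a)}\ge\rho\sqrt Q\,\|c\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be the set of cells $i$ with $c_i\ge\rho\|c\|/(2\sqrt Q)$. Then $|B|\le4Q/\rho^2$. If $w$ satisfies \eqref{eq soft}, the cells outside $B$ contribute at most $\rho\sqrt Q\|c\|/2$ to the sum, so those in $B$ contribute at least as much. By the Cauchy--Schwarz inequality, the graph of $p_w$ contains at least $A=\rho^2Q/4$ cells of $B$.

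The number of monomials $X^iY^j$ with $i+sj<A$ is at least
$$
\frac{A^2}{2s}=\frac{\rho^4Q^2}{32s}\ge\frac{8Q}{\rho^2}>|B|.
$$
By linear algebra we find a nonzero combination $R(X,Y)$ of these monomials that vanishes on $B$. The polynomial $R(X,p_w(X))$ has degree less than $A$ and at least $A$ roots, so it is zero. Thus $Y-p_w(X)$ divides $R$. There are at most $\deg_YR\le Q$ factors of this form, and they can be found in time $\mathrm{poly}(Q)$ \cite{sudan,roth}.
\end{proof}

We can now decode from low-degree moments. For a finite measure $\nu$ on $\cX\times\cY$, define
$$
T_\sigma(I)=\int\one[y=\sigma]\,\chi_I(u(x))\,d\nu,\qquad\sigma\in\{1,\dots,q\},\ I\in\cI.
$$

\begin{lemma}\label{lem robust}
There is a polynomial-time algorithm that maps any array $\widetilde T=(\widetilde T_\sigma(I))$ to a list of at most $Q$ parameters, with the following property. Let the seed be good. Let $\nu$ have total mass $\beta>0$ and give each input mass at most $\beta/m$. Suppose that each entry of $\widetilde T$ is within $\gamma\beta/(12\cdot3^kN)$ of the corresponding entry of $T$. Then the list contains every $w$ with
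$$
\nu\big(y=g_w(x)\big)\ge(1/q+\gamma)\beta.
$$
\end{lemma}

\begin{proof}
Give each cell $i\in\FF_Q\times\FF_Q$ the score
$$
c_i=\Big(\sum_\sigma\sum_{I\in\cI:\ i\in I}\widetilde T_\sigma(I)^2\Big)^{1/2}.
$$
If $c=0$ return the empty list, and otherwise apply Lemma \ref{lem sudan}. It remains to show, for $w$ as in the statement, that $c\neq0$ and that \eqref{eq soft} holds. Note that for each $\sigma$,
\begin{equation}\label{eq tol}
\|\widetilde T_\sigma-T_\sigma\|\le\frac{\gamma\beta}{12\cdot3^k}.
\end{equation}

\emph{The total score is small.} Applying \eqref{eq good} to the input marginal of $\nu/\beta$ gives
$$
\|T_\sigma\|=\max_{\|b\|=1}\int\one[y=\sigma]P_b(u(x))\,d\nu\le6\beta(2n)^{k/2}.
$$
By \eqref{eq tol}, $\|\widetilde T_\sigma\|\le7\beta(2n)^{k/2}$. Each $I$ contains at most $k$ cells and $q\le3$, so
\begin{equation}\label{eq norm}
\|c\|\le7\beta\sqrt{3k}\,(2n)^{k/2}.
\end{equation}

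\emph{The score of the graph is large.} For $J\subset\FF_Q$ let $J_w=\{(a,p_w(a)):a\in J\}$. Evaluate the inequality $\one[\phi=\sigma]\le U_\sigma$ at the vector $(u(x)_{a,p_w(a)})_a$ with $\sigma=y$, and integrate against $\nu$. This gives
$$
(1/q+\gamma)\beta\le\sum_\sigma\nu(y=\sigma)\,\E U_\sigma+\sum_\sigma\sum_{1\le|J|\le k}\widehat U_\sigma(J)\,T_\sigma(J_w).
$$
By Lemma \ref{lem upper} the first sum is at most $(1/q+\gamma/2)\beta$, so the second is at least $\gamma\beta/2$. The map $J\mapsto J_w$ is injective. By \eqref{eq tol} and the Cauchy--Schwarz inequality, replacing $T$ by $\widetilde T$ changes the second sum by at most $3\cdot3^k\cdot\gamma\beta/(12\cdot3^k)=\gamma\beta/4$. Every nonempty $J$ contains some $a$, and therefore
$$
\frac{\gamma\beta}{4}\le\sum_{a\in\FF_Q}\ \sum_\sigma\sum_{\substack{J\ni a\\|J|\le k}}\big|\widehat U_\sigma(J)\,\widetilde T_\sigma(J_w)\big|\le\sqrt{\frac{3k9^k}{Q}}\ \sum_{a\in\FF_Q}c_{a,p_w(a)}.
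$$
The last step is the Cauchy--Schwarz inequality over $(\sigma,J)$, together with the third bound of Lemma \ref{lem upper}. In particular $c\ne0$. Combining this with \eqref{eq norm},
$$
\sum_ac_{a,p_w(a)}\ge\frac{\gamma\beta\sqrt Q}{4\cdot3^k\sqrt{3k}}\ge\frac{\gamma\sqrt Q\,\|c\|}{84k\,3^k(2n)^{k/2}}=\rho\sqrt Q\,\|c\|,
$$
which is \eqref{eq soft}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm agn}]
Fix a good seed. We prove the three bounds with $4\epsilon$ in place of $\epsilon$, which suffices after rescaling. Put $\kappa=\epsilon/m$. The learner has three steps.

\textbf{Step 1: heavy inputs.} Grow prefixes of $x$ one bit at a time. Query the probability of both extensions of each retained prefix with tolerance $\kappa/4$, and retain those whose answer is at least $\kappa/2$. Every prefix of probability at least $\kappa$ is retained, and every retained prefix has probability at least $\kappa/4$. After $O(n/\kappa)$ queries we have a set $H$ of at most $4/\kappa$ inputs, and each input outside $H$ has probability less than $\kappa$.

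For each $x_0\in H$, query $\E[z\one[x=x_0]]$ with tolerance $\epsilon\kappa/4$ and let $h(x_0)$ be the sign of the answer, breaking ties arbitrarily. A suboptimal sign adds $|\E[z\one[x=x_0]]|\le\epsilon\kappa/4$ to the error. So for every $w$,
\begin{equation}\label{eq heavy}
\Prob[x\in H,\ h(x)\ne z]\le\Prob[x\in H,\ f_w(x)\ne z]+\epsilon.
\end{equation}

\textbf{Step 2: the connection.} Let $\nu$ be the distribution of $(x,y)$ restricted to $x\notin H$, without normalization, and let $\beta$ be its mass. Each $T_\sigma(I)$ is the expectation of a statistical query. Ask them all with tolerance $\gamma\epsilon/(12\cdot3^kN)$ and compute the list of Lemma \ref{lem robust}. If $\beta\ge\epsilon$, then $\nu$ and the answers satisfy the hypotheses of that lemma.

\textbf{Step 3: the predictor.} The candidates are the two constant functions and the $f_w$ with $w$ on the list. For a function $f$ let $e(f)=\Prob[x\notin H,\ f(x)\ne z]$. Query $e(f)$ for each candidate with tolerance $\epsilon$. Outside $H$, let $h$ agree with the candidate whose answer is smallest. If $e^*$ is the least value of $e$ among the candidates, then \eqref{eq heavy} gives, for every $w$,
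\begin{equation}\label{eq total}
\err(h)\le\Prob[x\in H,\ f_w(x)\ne z]+e^*+3\epsilon.
\end{equation}

The running time and the inverse tolerances are polynomial in $n$, $s$ and $1/\epsilon$. To bound $e^*$, fix $w$ and put
$$
\ell=\Prob\big[x\notin H,\ (y,z)\ne(g_w(x),f_w(x))\big].
$$

\textbf{Case 1}: $\beta<\epsilon$. Then $e^*\le\epsilon$.

\textbf{Case 2}: $\beta\ge\epsilon$ and $\nu(y=g_w(x))\ge(1/q+\gamma)\beta$. Then $w$ is on the list, so $e^*\le e(f_w)\le\ell$.

\textbf{Case 3}: $\beta\ge\epsilon$ and $\nu(y=g_w(x))<(1/q+\gamma)\beta$. Then $\ell\ge(1-1/q-\gamma)\beta$. One of the two constants has $e\le\beta/2$, so
$$
e^*\le\frac{\ell}{2(1-1/q-\gamma)}.
$$
For $q=3$ this is at most $\ell$, since $\gamma\le1/6$. For $q=2$ it equals $\ell/(1-2\gamma)$.

If $w$ attains $\OPT$, then $\Prob[x\in H,\ f_w(x)\ne z]+\ell\le\OPT$, and \eqref{eq total} gives the first two statements. Under the hypothesis of the third statement, Case 3 cannot occur. Then $e^*\le e(f_w)+\epsilon$, and \eqref{eq total} gives $\err(h)\le\err(f_w)+4\epsilon$.
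\end{proof}

\section{Proof of Theorem \ref{thm low}}

Take $\cY=\{\pm1\}$ and $f_w(x)=(-1)^{\sum_iw_ix_i}$ for $w\in\{0,1\}^n$. In this section $x$ is always uniform, and $\langle\cdot,\cdot\rangle$ is the inner product of real functions under the uniform distribution. By Parseval's identity, a function bounded by $1$ in absolute value has inner product at least $t$ in absolute value with at most $t^{-2}$ parities. We use the usual argument for SQ lower bounds \cite{kearns,bfjkmr} in the following form.

\begin{lemma}\label{lem sq}
Let $W\subset\{0,1\}^n$. For each $w\in W$ let $\mu_w$ be a distribution with $x$ uniform and $z=f_w(x)$, and let $\mu_*$ be any distribution. Suppose that each query $\psi$ satisfies $|\E_{\mu_w}\psi-\E_{\mu_*}\psi|\le\tau$ for all but a fraction $\eta$ of $w\in W$. If a learner asks at most $M$ queries of tolerance $\tau$, and on each $\mu_w$ achieves error at most $1/2-\alpha$ with probability at least $2/3$, then
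$$
M\eta+\frac{1}{4\alpha^2|W|}\ge\frac23.
$$
\end{lemma}

\begin{proof}
Let the oracle for $\mu_w$ answer $\E_{\mu_*}\psi$ whenever this is a valid answer. Fix the coins of the learner. The run in which every answer is $\E_{\mu_*}\psi$ determines at most $M$ queries and a hypothesis $h$. For all but a fraction $M\eta$ of $w\in W$, the run on $\mu_w$ is this run. The hypothesis $h$ has error at most $1/2-\alpha$ on $\mu_w$ only if $\langle h,f_w\rangle\ge2\alpha$, which holds for at most $1/(4\alpha^2)$ parameters. Averaging over the coins and over $w\in W$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm low}]
Suppose that such a learner exists. Put $M_1=(4n)^c$, $\tau_1=1/M_1$ and $\eta_0=1/(12M_1)$. Call $b:\cX\to[-1,1]$ a \emph{proxy of the first kind} if $\langle b,g_w\rangle>\tau_1/3$ for at least a fraction $\eta_0$ of all $w$. Call it a \emph{proxy of the second kind} if the same holds with the product $g_wf_w$ in place of $g_w$.

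\textbf{Case 1}: there is no proxy. Let $W=\{0,1\}^n$, and let $\mu_w$ be the realizable distribution with $y=g_w(x)$ and $z=f_w(x)$. Under $\mu_*$ let $x,y,z$ be independent and uniform. Any query can be written as
$$
\psi(x,y,z)=\psi_0(x)+y\psi_1(x)+z\psi_2(x)+yz\psi_3(x),\qquad|\psi_i|\le1,
$$
and then
$$
\E_{\mu_w}\psi-\E_{\mu_*}\psi=\langle\psi_1,g_w\rangle+\langle\psi_2,f_w\rangle+\langle\psi_3,g_wf_w\rangle.
$$
None of $\pm\psi_1,\pm\psi_3$ is a proxy. So the first and third terms are both at most $\tau_1/3$ in absolute value, except for a fraction $4\eta_0$ of $w$. The middle term exceeds $\tau_1/3$ in absolute value for at most $9M_1^2$ parameters. Run the learner with $\epsilon=1/4$. Since $\OPT=0$, Lemma \ref{lem sq} applies with $\alpha=1/4$ and gives
$$
\frac13+\frac{9M_1^3}{2^n}+\frac{4}{2^n}\ge\frac23.
$$
This is false for large $n$.

\textbf{Case 2}: there is a proxy $b$. Let $W$ be the set of parameters that witness it, so $|W|\ge\eta_02^n$. Given $x$, let $\xi$ be a random sign with mean $b(x)$, drawn independently of $z$. Put $y=\xi$ if the proxy is of the first kind, and $y=\xi z$ otherwise. Define $\mu_w$ by taking $z=f_w(x)$, and define $\mu_*$ by taking $z$ uniform and independent of $x$.

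For $w\in W$ we have $\E_{\mu_w}[y\,g_w(x)]>\tau_1/3$, and the labels are all correct. Hence $\OPT\le1/2-\tau_1/6$ on $\mu_w$. Run the learner with $\epsilon=\epsilon_2=\tau_1/12$. It asks at most $M_2=(n/\epsilon_2)^c$ queries of tolerance $1/M_2$, and it must achieve error at most $1/2-\epsilon_2$.

The conditional distribution of $y$ given $(x,z)$ is the same under $\mu_*$ and all the $\mu_w$. Averaging a query over it gives a function $\psi_0(x)+z\psi_1(x)$ with $|\psi_1|\le1$ that does not depend on $w$, and
$$
\E_{\mu_w}\psi-\E_{\mu_*}\psi=\langle\psi_1,f_w\rangle.
$$
This exceeds $1/M_2$ in absolute value for at most $M_2^2$ parameters. Lemma \ref{lem sq} with $\alpha=\epsilon_2$ gives
$$
\frac{M_2^3+1/(4\epsilon_2^2)}{\eta_02^n}\ge\frac23.
$$
The quantities $M_2$, $1/\epsilon_2$ and $1/\eta_0$ are polynomial in $n$, so this too is false for large $n$. In both cases the threshold on $n$ depends only on $c$.
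\end{proof}

\end{document}
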